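# Relative Tolerances in Inexact Proximal Sampling: Sharp Error Floors and an Exponential Query Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact proximal unadjusted Langevin algorithm (iPULA) of Ghaderi, Kabgani, Moreau and Ahookhosh may stop its inner solver once the residual is a fraction $\theta$ of the computed gradient, subject to an absolute cap. We determine, up to absolute constants, the Wasserstein error that any sampler can guarantee under this rule. The potential is strongly convex on $\mathbb R^n$ with a known minimizer, and the target is defined by its Moreau envelope, with condition number $\kappa\ge6$. We assume that $n$ is large, $\theta\le1/100$, and the solver has no memory and returns no function values.

Without the cap and for $\theta n\ge1$, the optimal normalized error is of order $\min\{\theta\sqrt{\kappa n},\sqrt n\}$ for every budget between a fixed polynomial and $ce^{c\theta n}$ proximal calls. Either iPULA or the minimizer attains it. With $e^{C\theta n}$ times polynomially many calls, the optimal error becomes $\min\{\theta\sqrt{\kappa n},\sqrt{\theta n}\}$, and further calls do not improve its order. In particular, for $\kappa\ge\theta^{-2}$, improving on the minimizer by more than a constant factor takes $e^{\Omega(\theta n)}$ calls, although optimization with the same solver converges linearly. We also obtain the sharp floors for every cap and for $\theta n<1$.

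## 1 Introduction

Proximal Langevin methods handle a nonsmooth convex potential by following the gradient of its Moreau envelope. Each gradient requires the solution of a convex subproblem, so a sampler must decide when to stop its inner solver. Ghaderi, Kabgani, Moreau and Ahookhosh [1] propose iPULA, which stops according to the first-order residual of the subproblem. They show that a uniformly bounded residual adds a proportional Wasserstein bias.

They also propose a relative rule [1, Remark 3.5(d)], in which the tolerance is a constant times $\min\{1,\|g\|\}$ and $g$ is the computed gradient. Their theorems cover this rule only through its cap. Removing the cap is attractive: gradients are large in high dimension, and relative tolerances leave no error floor in strongly convex optimization. We determine what such tolerances cost in sampling, both for iPULA and for every other algorithm that uses the same solver.

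### 1.1 Related work: Inexact oracles and key question

The closest results fall into three groups.

- **Inexact proximal and Langevin methods.** Relative stopping rules go back to Rockafellar [2], and Solodov and Svaiter [3] allow a fixed relative tolerance. Dalalyan and Karagulyan [4] bound the bias of Langevin sampling under absolute gradient errors. Ehrhardt, Kuger and Schönlieb [5] treat inexact proximal maps.
- **Lower bounds for sampling.** Query lower bounds are known for stochastic gradients [6] and exact gradients [7]. With exact first-order information and fixed conditioning and accuracy, the complexity is subpolynomial in the dimension [8, 9]. Gu, Tian, Yang and Zhu [10] identify which distributional bounds on the gradient error permit vanishing bias. Their lower bound uses two targets that share an oracle, so it does not depend on the query budget.
- **Erroneous function values.** Singer and Vondrák [11] and Risteski and Li [12] show that errors in function values can make convex optimization intractable. We borrow their strategy of hiding a random direction behind an oracle that imitates a symmetric function. Applegate and Kannan [13] and Belloni et al. [14] sample from bounded perturbations of log-concave densities, and our second upper bound follows that approach.

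**Limitations of existing results.** A bias bound for one chain leaves open whether another sampler can do better. The hard instances of [11, 12] hide the optimizer, whereas our oracle finds it quickly. We therefore ask:

"*Can any sampler improve on the error floor of iPULA under a relative tolerance, and how many proximal calls does the improvement require?*"

### 1.2 Contribution

Let $m$ and $\kappa$ be the strong convexity constant and condition number of the envelope. Let $\theta$ be the relative tolerance and $\delta\in(0,\infty]$ its cap. We measure the error by $\sqrt m\,\mathcal W_2$ and set

$$
A:=\min\Big\{\frac{\delta}{\sqrt m},\ \theta\sqrt{\kappa n},\ \sqrt n\Big\},\qquad
B:=\min\big\{A,\ \sqrt{\theta n},\ \theta n\big\}. \tag{1}
$$

The following results hold under Assumption 3.1, in the oracle model of Section 3.1.

- (**Exponential lower bound.**) If $\theta n\ge1$, every randomized algorithm making at most $ce^{c\theta n}$ calls has worst-case error $\Omega(A)$; see Theorem 4.2. This is our main result. The algorithm may know the minimizer and choose a new proximal parameter at every call. The bound also applies to the unsmoothed target.
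- (**Sharp floor of iPULA.**) The worst-case floor of iPULA has order $\min\{\delta/\sqrt m,\theta\sqrt{\kappa n}\}$; see Theorem 5.1. The minimizer has error at most $\sqrt n$, so the better of these two guarantees matches the lower bound.
- (**Sharp floor with unlimited calls.**) No algorithm has worst-case error below $cB$; see Theorem 4.1. A Metropolis sampler attains $O(B)$ with $e^{O(\theta n)}$ times polynomially many calls; see Theorem 5.3. Hence the exponent $\theta n$ has the correct order.

For example, take $\delta=\infty$, $\theta=n^{-1/2}$ and $\kappa=n$. The solver's answers determine the target to accuracy of order $n^{1/4}$. Nevertheless, reaching accuracy $o(\sqrt n)$ requires $e^{\Omega(\sqrt n)}$ calls.

## 2 Preliminaries and notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. Norms are Euclidean or operator norms. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $\mathcal L(X)$ for the law of $X$, $\mathcal W_2$ for the quadratic Wasserstein distance, and $\nu_F$ for the probability measure with density proportional to $e^{-F}$.

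**Fact 2.1 (Strongly log-concave measures).** *Let $F:\mathbb R^n\to\mathbb R$ be $m$-strongly convex and $L$-smooth, with $\min F=F(0)=0$. Then:*

**(a)** *$\int\|x\|^2d\nu_F\le n/m$* [15, Proposition 1].

**(b)** *$m\mathcal W_2^2(\mu,\nu_F)\le2\,\mathrm{KL}(\mu\|\nu_F)\le2\log(1+\chi^2(\mu\|\nu_F))$ for every probability measure $\mu$* [16].

**(c)** *$\int e^{-rF}\le r^{-n}\int e^{-F}$ for $r\in(0,1]$. Hence $\mathbb E_{\nu_F}e^{tF}\le(1-t)^{-n}$ for $t\in[0,1)$, and $\mathbb E_{\nu_F}F\le n$.*

Part (c) follows from $F(rx)\le rF(x)$ by a change of variables.

**Fact 2.2 (Langevin and Metropolis chains).** *Let $F$ be as in Fact 2.1.*

**(a)** [4, Theorem 1] *Let $\bar x_0=0$ and $\bar x_{k+1}=\bar x_k-\eta\nabla F(\bar x_k)+\sqrt{2\eta}\,Z_k$, with independent standard Gaussians $Z_k$ and $\eta\le2/(m+L)$. Then*

$$
\mathcal W_2(\mathcal L(\bar x_k),\nu_F)\le(1-m\eta)^k\sqrt{n/m}+1.65\,(L/m)\sqrt{\eta n}.
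$$

**(b)** [17, Theorem 1] *The random-walk Metropolis chain for $\nu_F$ with proposal increments $\mathcal N(0,(Ln)^{-1}I)$ has spectral gap at least $cm/(Ln)$.*

As noted in [17], this gap bound does not require second derivatives.

**Fact 2.3 (Spherical caps).** [18, Lemma 2.2] *If $v$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb P(|\langle v,z\rangle|>t\|z\|)\le2e^{-dt^2/2}$ for all $z\in\mathbb R^d$ and $t>0$.*

## 3 Problem setup and relative-error oracle

Fix $\sigma,\gamma>0$. Let $\mathcal C$ be the class of proper, lower semicontinuous, $\sigma$-strongly convex potentials $U$ on $\mathbb R^n$ with $\min U=U(0)=0$. For $U\in\mathcal C$, write

$$
V(x)=U_\gamma(x):=\min_y\Big\{U(y)+\frac{\|x-y\|^2}{2\gamma}\Big\},\qquad \pi_\gamma:=\nu_V,
$$

and let $\mathrm{Prox}_{\gamma U}(x)$ be the minimizing point. As in [1], the target is $\pi_\gamma$. By [1, Facts 3.2 and 3.3], $V$ satisfies the hypotheses of Fact 2.1 with

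$$
m=\frac{\sigma}{1+\gamma\sigma},\qquad L=\frac1\gamma,\qquad \kappa:=\frac Lm=1+\frac1{\gamma\sigma}.
$$

**Assumption 3.1 (Standing assumptions).** *The potential belongs to $\mathcal C$. The dimension $n$ exceeds a sufficiently large absolute constant, $\kappa\ge6$, $\theta\in(0,1/100]$ and $\delta\in(0,\infty]$.*

### 3.1 Proximal solvers and minimax error

A point $y$ is an *admissible answer* to a query $(x,\tau)\in\mathbb R^n\times(0,\infty)$ if

$$
\operatorname{dist}\Big(0,\ \partial U(y)+\frac{y-x}{\tau}\Big)\le\min\Big\{\delta,\ \theta\,\frac{\|x-y\|}{\tau}\Big\}. \tag{2}
$$

The rule of [1, Remark 3.5(d)] is the case $\tau=\gamma$, $\delta=\theta$. The purely relative rule is $\delta=\infty$.

A *solver* for $U$ is a Borel map $y(x,\tau)$ whose values are admissible. In particular, it has no memory. An algorithm knows $n,\sigma,\gamma,\delta,\theta$ and accesses $U$ only through the solver. It may be randomized and adaptive, and its computation is unrestricted. The minimax error is

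$$
\mathcal E(Q):=\inf_{\text{algorithms}}\ \sup_{U\in\mathcal C,\ \text{solvers}}\sqrt m\,\mathcal W_2(\mathcal L(X),\pi_\gamma),
$$

where the algorithm makes at most $Q$ calls and outputs $X$. By Fact 2.1(a), returning the minimizer gives $\mathcal E(0)\le\sqrt n$.

### 3.2 Gradient errors and their realization by solvers

Put $g(x):=(x-y(x,\gamma))/\gamma$. The residual in (2) dominates the gradient error [1, Proposition 3.4], so

$$
\|g-\nabla V\|\le\min\{\delta,\theta\|g\|\}. \tag{3}
$$

Since $\|\nabla V\|^2\ge2mV$, it follows that

$$
\big|\langle\nabla V,g\rangle-\|g\|^2\big|\le\theta\|g\|^2,\qquad \|g\|^2\ge mV. \tag{4}
$$

Our lower bounds need a converse of (3) that works for every proximal parameter.

**Proposition 3.2 (From gradient errors to admissible answers).** *Let $V_0$ and $V$ be $m$-strongly convex and $(L/2)$-smooth, with minimum $0$ at the origin.*

**(a)** *There is a differentiable $U\in\mathcal C$ with $U_\gamma=V$, and*

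$$
\|\nabla U(z-\gamma p)-p\|\le2\|\nabla V(z)-p\|\qquad\text{for all }z,p\in\mathbb R^n.
$$

**(b)** *There are Borel maps $y_0(x,\tau)$ and $z_0(x,\tau)$, depending on $V_0$ but not on $V$, with the following property. The answer $y_0(x,\tau)$ is admissible for $U$ whenever $z=z_0(x,\tau)$ satisfies*

$$
\|\nabla V(z)-\nabla V_0(z)\|\le\tfrac12\min\{\delta,\theta\|\nabla V_0(z)\|\}. \tag{5}
$$

*Proof.* (a) The conjugate $V^*$ is $2\gamma$-strongly convex and $(1/\sigma+\gamma)$-smooth. Hence $U:=(V^*-\frac\gamma2\|\cdot\|^2)^*$ is $\sigma$-strongly convex and $(1/\gamma)$-smooth. Moreover, $(U_\gamma)^*=U^*+\frac\gamma2\|\cdot\|^2=V^*$. An envelope has the same minimizer and minimum as its potential, so $U\in\mathcal C$.

The proximal optimality condition reads $\nabla U(z-\gamma\nabla V(z))=\nabla V(z)$. By smoothness,

$$
\|\nabla U(z-\gamma p)-\nabla V(z)\|\le\|p-\nabla V(z)\|.
$$

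The triangle inequality gives (a).

(b) Let $U_0$ be the potential associated with $V_0$ in (a). Define

$$
y_0=\mathrm{Prox}_{\tau U_0}(x),\qquad p=\frac{x-y_0}{\tau}=\nabla U_0(y_0),\qquad z_0=y_0+\gamma p.
$$

Then $\mathrm{Prox}_{\gamma U_0}(z_0)=y_0$, so $\nabla V_0(z_0)=p$. The residual of $y_0$ for $U$ is $\|\nabla U(z_0-\gamma p)-p\|$. By (a) and (5), it is at most $\min\{\delta,\theta\|p\|\}$. ∎

## 4 Lower bounds for inexact proximal sampling

Rescaling space preserves $\kappa$, $\theta$, $\delta/\sqrt m$ and $\mathcal E$. In the proofs of this section we therefore take $m=1/2$, so that $L=\kappa/2$ and $\delta\ge A/\sqrt2$. Our examples will be $\frac12$-strongly convex and $\frac32K$-smooth for some $K\le\kappa/6$. Proposition 3.2 then applies to them.

Fix a smooth function $\xi:\mathbb R\to[0,1]$ that is supported in $[1/4,2]$ and equals $1$ on $[1/2,3/2]$. Since $\xi$ vanishes near zero, the gradient and Hessian of $\xi(\|\cdot\|)$ are bounded independently of the dimension.

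We begin with a bound that holds for any number of calls. It also settles the easy case of the main theorem.

**Theorem 4.1 (Lower bound with unlimited calls).** *Under Assumption 3.1, $\mathcal E(Q)\ge cB$ for every $Q$.*

*Proof.* Let $\alpha\in(0,1]$ be a small absolute constant, and set

$$
K=\max\Big\{1,\frac{B^2}{6\theta^2n}\Big\},\qquad \ell=\max\{1,B\},\qquad \Delta=\alpha B\ell.
$$

By (1), we have $K\le\kappa/6$, $\ell\le\sqrt n$, $B\ell\le\theta n$ and $\Delta\le\alpha\ell^2$. For $z=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, put $w=\sqrt K\,y$ and define

$$
V_0(z)=\frac{t^2+\|w\|^2}{2},\qquad
V_\pm(z)=V_0(z)\mp\Delta\tanh(t/\ell)\,\xi(\|w\|/\sqrt n).
$$

In the coordinates $(t,w)$, the Hessian of the perturbation has norm at most $C\Delta(1/\ell+1/\sqrt n)^2\le C\alpha\le1/2$. Thus $V_\pm$ are $\frac12$-strongly convex and $\frac32K$-smooth in $z$. They equal $V_0$ near the origin, which is therefore their minimizer.

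Next,

$$
\|\nabla V_\pm-\nabla V_0\|\le C\alpha\big(B+B\ell\sqrt{K/n}\big)\le C\alpha B.
$$

The last step uses $\ell\le\sqrt n$ if $K=1$, and $B\ell\le\theta n$ otherwise. On the support of the perturbation,

$$
\theta\|\nabla V_0\|\ge\theta\sqrt{Kn}/4\ge B/(4\sqrt6).
$$

Since also $\delta\ge B/\sqrt2$, condition (5) holds everywhere when $\alpha$ is small. By Proposition 3.2, the potentials with envelopes $V_+$ and $V_-$ share the solver $y_0$.

It remains to separate the targets. Under $\nu_{V_+}$, condition on $w$ and write $\chi=\xi(\|w\|/\sqrt n)$. Integration by parts gives

$$
\mathbb E[t\mid w]=\alpha B\chi\,\mathbb E[\operatorname{sech}^2(t/\ell)\mid w],
$$

$$
\mathbb E[t^2\mid w]=1+\Delta\chi\,\mathbb E[(t/\ell)\operatorname{sech}^2(t/\ell)\mid w]\le1+\Delta\le2\ell^2.
$$

Thus $|t|\le2\ell$ with conditional probability at least $1/2$, and $\mathbb E[t\mid w]\ge cB\chi$.

The marginal density of $w$ is proportional to the standard Gaussian density times

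$$
\int e^{-t^2/2}\cosh\big(\Delta\chi\tanh(t/\ell)\big)\,dt.
$$

This weight is largest when $\chi=1$. The event $\{\chi=1\}$ therefore has at least its Gaussian probability, which exceeds $1/2$ for large $n$. Hence the mean of $t$ is at least $cB$ under $\nu_{V_+}$. By symmetry, it is at most $-cB$ under $\nu_{V_-}$.

Consequently $\mathcal W_2(\nu_{V_+},\nu_{V_-})\ge2cB$. Every algorithm has the same output law on both instances, and the triangle inequality completes the proof. ∎

To reach the larger floor $A$, we start from a Gaussian with two blocks of curvatures $\lambda\le K$. Along a hidden direction in the first block, the curvature drops from $\lambda$ to $1$ beyond a threshold. Points nearly orthogonal to this direction never reach the threshold, except near the shell that carries the Gaussian mass. On that shell the threshold is slightly negative, which creates a force along the hidden direction. The force is small relative to the gradient of the second block, so the solver may omit it. Yet it acts against curvature $1$ and moves the mass by a distance of order $A$.

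**Theorem 4.2 (Exponential query lower bound).** *Suppose Assumption 3.1 holds and $\theta n\ge1$. Then*

$$
\mathcal E(Q)\ge cA\qquad\text{whenever }Q\le ce^{c\theta n}.
$$

*Proof.* **Step 1: the construction.** Let $d=\lceil n/2\rceil$. For $w=(w_1,w_2)\in\mathbb R^d\times\mathbb R^{n-d}$, define

$$
\Xi(w)=\xi\Big(\frac{\|w_1\|}{\sqrt n}\Big)\,\xi\Big(\frac{\|w_2\|}{\sqrt n}\Big),\qquad
T(w)=(1-\Xi(w))\sqrt{n+\|w_1\|^2}-\Xi(w)\sqrt n.
$$

Then $T\ge-\sqrt n$, with equality where $\Xi=1$. The function $\sqrt{n+\|w_1\|^2}$ has gradient norm at most $1$ and Hessian norm at most $1/\sqrt n$. It is at most $\sqrt{5n}$ on the support of $\Xi$. The product rule therefore gives an absolute constant $M\ge1$ such that

$$
\|\nabla T\|\le M,\qquad\|\nabla^2T\|\le M/\sqrt n. \tag{6}
$$

If $A\le1440M\sqrt{\theta n}$, then $B=\min\{A,\sqrt{\theta n}\}\ge cA$, and Theorem 4.1 proves the claim. Assume from now on that $A>1440M\sqrt{\theta n}$. Set

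$$
\lambda=\frac{A^2}{\theta n},\qquad K=\frac{\lambda}{6\theta},\qquad \beta=\frac{\sqrt\theta}{72M},\qquad a=1-\frac1\lambda.
$$

By (1), we have $2\le\lambda\le K\le\kappa/6$ and $\lambda\theta\le1$. Let $H$ be the one-sided Huber function given by

$$
H(0)=0,\qquad H'(r)=\min\big\{\max\{r,0\},\ \lambda\beta\sqrt n\big\}.
$$

Fix a unit vector $v\in\mathbb R^d$. For $z=(z_1,z_2)\in\mathbb R^d\times\mathbb R^{n-d}$, introduce the coordinates

$$
s=\sqrt\lambda\,\langle v,z_1\rangle,\qquad w_1=\sqrt\lambda\,z_1-sv\in v^\perp,\qquad w_2=\sqrt K\,z_2.
$$

Define

$$
V_0(z)=\frac{\lambda\|z_1\|^2+K\|z_2\|^2}{2}=\frac{s^2+\|w\|^2}{2},\qquad
V_v(z)=V_0(z)-aH\big(s-\beta T(w)\big). \tag{7}
$$

The function $V_0$ does not depend on $v$, and $V_v=V_0$ near the origin.

**Step 2: convexity and smoothness.** Take a line with unit direction in $z$, and let $(p,q)$ be its direction in $(s,w)$. Then $\lambda\le p^2+\|q\|^2\le K$.

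The derivative of $V_v$ along the line is locally Lipschitz. Since $H'$ is nondecreasing and $1$-Lipschitz, the second derivative equals, almost everywhere,

$$
D=p^2+\|q\|^2-a\rho\,\big(p-\beta\langle\nabla T,q\rangle\big)^2+a\beta H'(s-\beta T)\,\langle\nabla^2T\,q,q\rangle
$$

for some $\rho\in[0,1]$ that depends on the point. By (6), the last term has absolute value at most $\lambda\beta^2M\|q\|^2\le\|q\|^2/4$. In particular, $D\le5K/4$.

Young's inequality gives

$$
\begin{aligned}
a\big(p-\beta\langle\nabla T,q\rangle\big)^2
&\le a\Big(1+\frac1{2\lambda}\Big)p^2+(1+2\lambda)\beta^2M^2\|q\|^2\\
&\le\Big(1-\frac1{2\lambda}\Big)p^2+\frac{\|q\|^2}{4}.
\end{aligned}
$$

Hence

$$
D\ge\frac{p^2}{2\lambda}+\frac{\|q\|^2}{2}\ge\frac{p^2+\|q\|^2}{2\lambda}\ge\frac12.
$$

Thus $V_v$ is $\frac12$-strongly convex and $\frac32K$-smooth, with minimum $0$ at the origin. Let $U_v\in\mathcal C$ be its potential from Proposition 3.2.

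**Step 3: the perturbation is hidden on a band.** We claim that $V_v$ satisfies (5) throughout

$$
\mathcal B_v:=\big\{z:\ |\langle v,z_1\rangle|\le\tfrac\beta2\|z_1\|\big\}.
$$

On this set, $s^2\le\frac{\beta^2}4(s^2+\|w_1\|^2)$, so $|s|\le\beta\|w_1\|$.

If $\Xi(w)=0$, then $T(w)>\|w_1\|$. The argument of $H$ is negative, and $\nabla V_v=\nabla V_0$.

If $\Xi(w)>0$, then $\|w_1\|\le2\sqrt n$ and $\|w_2\|\ge\sqrt n/4$. The first inequality gives $H'(s-\beta T)\le3\beta\sqrt n$. The gradient of $z\mapsto s-\beta T(w)$ has norm at most $\sqrt\lambda+\beta M\sqrt K$. Since $\lambda=6\theta K$,

$$
\|\nabla V_v-\nabla V_0\|\le3\beta\sqrt{Kn}\,\big(\sqrt{6\theta}+\beta M\big)\le\frac{\theta\sqrt{Kn}}8.
$$

On the other hand, $\|\nabla V_0\|\ge\sqrt K\|w_2\|\ge\sqrt{Kn}/4$ and $\theta\sqrt{Kn}=A/\sqrt6\le\delta$. This proves the claim.

**Step 4: the mass moves along $v$.** Under $\nu_{V_v}$, the marginal density of $w\in v^\perp\times\mathbb R^{n-d}$ is proportional to the standard Gaussian density times

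$$
\int\exp\Big(-\frac{s^2}2+aH\big(s-\beta T(w)\big)\Big)\,ds.
$$

Since $H$ is nondecreasing, this weight attains its maximum at every point where $\Xi=1$. The event $\{\Xi=1\}$ therefore has at least its Gaussian probability. Both blocks have dimension $n/2+O(1)$, so this probability is at least $0.95$ for large $n$.

Condition on any $w$ with $\Xi(w)=1$. The variable $t=\langle v,z_1\rangle$ then has potential

$$
\frac{\lambda t^2}{2}-aH\big(\sqrt\lambda\,t+\beta\sqrt n\big).
$$

This function is $1$-strongly convex, because $\lambda-a\lambda=1$. Its derivative vanishes when $\sqrt\lambda\,t=(\lambda-1)\beta\sqrt n$. Its minimizer is therefore

$$
t_*=a\beta\sqrt{\lambda n}=\frac{aA}{72M}\ge\frac{A}{144M}\ge10.
$$

Fact 2.1(a), applied in dimension one, gives $\mathbb E[(t-t_*)^2\mid w]\le1$. By Markov's inequality,

$$
\nu_{V_v}\big(\langle v,z_1\rangle\ge t_*/2\big)\ge0.95\,(1-4/t_*^2)\ge0.9. \tag{8}
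$$

**Step 5: adaptive queries miss $v$.** Let $y_0,z_0$ be the maps of Proposition 3.2 for $V_0$. Define a solver for $U_v$ by returning $y_0(x,\tau)$ if $z_0(x,\tau)\in\mathcal B_v$, and $\mathrm{Prox}_{\tau U_v}(x)$ otherwise. Its answers are admissible by Step 3.

Fix an algorithm making at most $Q$ calls. Run it once against $y_0$, with output $X^0$. Run it again, with the same randomness, against the solver for $U_v$, with output $X^v$. Draw $v$ uniformly from the sphere, independently of that randomness.

The first run is independent of $v$. By Fact 2.3, the probability that one of its queries has $z_0(x,\tau)\notin\mathcal B_v$ is at most $2Qe^{-\beta^2n/16}$. This is at most $0.1$ when

$$
Q\le\tfrac1{20}\,e^{\beta^2n/16}.
$$

Outside that event, the two runs agree by induction on the queries.

By the symmetry of $v$, the first block of $X^0$ satisfies $\langle v,X^0_1\rangle\le0$ with probability at least $1/2$. Hence there is a fixed $v$ such that

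$$
\mathbb P\big(\langle v,X^v_1\rangle\le0\big)\ge0.4.
$$

By (8), every coupling of $X^v$ with $\nu_{V_v}$ places the two points at distance at least $t_*/2$ with probability at least $0.3$. Therefore

$$
\mathcal W_2(\mathcal L(X^v),\nu_{V_v})\ge t_*/4\ge cA.
$$

Since $\beta^2$ is an absolute constant times $\theta$, the theorem follows. ∎

The obstruction does not come from replacing the potential by its envelope.

**Corollary 4.3 (Unsmoothed target).** *Let $n,\theta,\delta$ be as in Assumption 3.1, with $\theta n\ge1$. For every algorithm making at most $ce^{c\theta n}$ calls, there are a $(\sigma/\theta^2)$-smooth potential $U\in\mathcal C$ and a solver for it such that*

$$
\mathcal W_2(\mathcal L(X),\nu_U)\ge c\min\big\{\delta/\sigma,\ \sqrt{n/\sigma}\big\}.
$$

*Proof.* Repeat the proofs of Theorems 4.1 and 4.2 with $\sigma$ in place of $m$ and $\kappa=\theta^{-2}$, using $V_\pm$ and $V_v$ themselves as potentials. Take $y_0=z_0=\mathrm{Prox}_{\tau V_0}(x)$. Then $(x-y_0)/\tau=\nabla V_0(y_0)$, so (5) implies (2) directly. ∎

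## 5 Matching algorithms

### 5.1 The error floor of iPULA

With $x_0=0$, iPULA is the iteration

$$
x_{k+1}=x_k-\eta g(x_k)+\sqrt{2\eta}\,Z_k.
$$

A relative error need not be uniformly bounded along this chain. We therefore combine the synchronous coupling of [1, Theorem 4.4] with the descent estimate behind [1, Theorem 4.1] in one Lyapunov function.

**Theorem 5.1 (Sharp floor of iPULA).** *Suppose Assumption 3.1 holds and $0<\eta\le1/(2L)$. For every potential, solver and $k$,*

$$
\sqrt m\,\mathcal W_2(\mathcal L(x_k),\pi_\gamma)\le\min\Big\{\frac\delta{\sqrt m},4\theta\sqrt{\kappa n}\Big\}+(1-m\eta)^k\sqrt n+1.65\,\kappa\sqrt{m\eta n}. \tag{9}
$$

*Conversely, for some quadratic potential and some solver, the lower limit of the left side as $k\to\infty$ is at least $c\min\{\delta/\sqrt m,\theta\sqrt{\kappa n}\}$.*

*Proof.* Let $\bar x_k$ be the exact chain of Fact 2.2(a) for $V$, driven by the same noise. Put $d_k=x_k-\bar x_k$ and $g_k=g(x_k)$. The map $I-\eta\nabla V$ is $(1-m\eta)$-Lipschitz, so (3) gives

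$$
\|d_{k+1}\|\le(1-m\eta)\|d_k\|+\eta\min\{\delta,\theta\|g_k\|\}.
$$

Thus $\|d_k\|\le\delta/m$. Convexity of the square also gives

$$
\|d_{k+1}\|^2\le(1-m\eta)\|d_k\|^2+\frac{\eta\theta^2}{m}\|g_k\|^2.
$$

By smoothness and (4),

$$
\begin{aligned}
\mathbb E[V(x_{k+1})\mid x_k]
&\le V(x_k)-\eta\Big(1-\theta-\frac{L\eta}2\Big)\|g_k\|^2+\eta Ln\\
&\le\Big(1-\frac{m\eta}4\Big)V(x_k)-\frac\eta4\|g_k\|^2+\eta Ln.
\end{aligned}
$$

Set $\Phi_k=\mathbb E[\|d_k\|^2+4\theta^2V(x_k)/m]$. The terms in $\|g_k\|^2$ cancel, leaving

$$
\Phi_{k+1}\le(1-m\eta/4)\Phi_k+4\theta^2\eta\kappa n.
$$

Since $\Phi_0=0$, we obtain $m\,\mathbb E\|d_k\|^2\le16\theta^2\kappa n$. Fact 2.2(a) and the triangle inequality prove (9).

For the converse, write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and take

$$
V(x)=\frac m2t^2+\frac L4\|y\|^2,\qquad
g(x)=\nabla V(x)-\frac12\min\Big\{\delta,\frac{\theta L\|y\|}2\Big\}\,(1,0).
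$$

Since $\|g(x)\|\ge L\|y\|/2$, Proposition 3.2(a) shows that $x-\gamma g(x)$ is an admissible answer to $(x,\gamma)$. Answer all other queries exactly.

The second block $y_k$ of the chain is Gaussian, with limiting variance at least $2/L$ per coordinate. The first block satisfies

$$
\mathbb Et_{k+1}=(1-m\eta)\,\mathbb Et_k+\frac\eta2\,\mathbb E\min\{\delta,\theta L\|y_k\|/2\}.
$$

Hence $\liminf_k\mathbb Et_k\ge c\min\{\delta,\theta\sqrt{Ln}\}/m$. The target is centered, so the claim follows. ∎

### 5.2 Sampling from an estimated energy

To go below this floor, we recover the value of $V$ by integrating the computed gradient along a descent path. The relative error of this estimate does not depend on $\kappa$.

**Proposition 5.2 (Energy estimate).** *Suppose Assumption 3.1 holds. Let $h=\theta/L$ and $J=\lceil(2\kappa/\theta)\log(1/\theta)\rceil$. Given $x$, define*

$$
\zeta_0=x,\qquad\zeta_{i+1}=\zeta_i-hg(\zeta_i),\qquad \widetilde V(x)=h\sum_{i<J}\|g(\zeta_i)\|^2.
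$$

*Then $V(\zeta_i)\le(1-\frac{\theta}{2\kappa})^iV(x)$ for all $i$, and $|\widetilde V(x)-V(x)|\le2\theta V(x)$.*

*Proof.* Smoothness, convexity and (4) give

$$
\big(1-\tfrac32\theta\big)h\|g(\zeta_i)\|^2\le V(\zeta_i)-V(\zeta_{i+1})\le(1+\theta)h\|g(\zeta_i)\|^2.
$$

The left side is at least $hmV(\zeta_i)/2$. This proves the first claim and yields $V(\zeta_J)\le\theta V(x)$. Summing over $i<J$ gives

$$
\frac{1-\theta}{1+\theta}\,V(x)\le\widetilde V(x)\le\frac{V(x)}{1-3\theta/2},
$$

which implies the second claim. ∎

The descent iteration does not use the location of the minimizer. Thus optimization converges linearly with every solver considered here, including those of Section 4.

Because the solver has no memory, $\widetilde V$ is a fixed Borel function. It need not be convex or continuous, so we sample from it by Metropolis steps. Let $R=\lceil\log_2\kappa\rceil+1$, and set $\omega_j=2^{-j}L$ for $0\le j<R$ and $\omega_R=0$.

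> **Algorithm 1 (Annealed Metropolis sampling with estimated energies).**
>
> 1. Choose a run length $N$ and a radius $r$. Draw $X\sim\mathcal N(0,(2L)^{-1}I)$.
> 2. For $j=0,\dots,R$, update $X$ by $N$ lazy random-walk Metropolis steps for the potential $\widetilde F_j=\widetilde V+\frac{\omega_j}2\|\cdot\|^2$. Use holding probability $1/2$ and proposal increments $\mathcal N(0,(2Ln)^{-1}I)$.
> 3. Return the projection of $X$ onto the centered ball of radius $r$.

**Theorem 5.3 (Upper bound with exponentially many calls).** *Suppose Assumption 3.1 holds and $\varepsilon\in(0,1]$. There are $N$ and $r$, depending only on $\varepsilon$ and the known parameters, for which Algorithm 1 makes at most $e^{C\theta n}(\kappa n/(\theta\varepsilon))^C$ calls and has an output law $\mu$ satisfying*

$$
\sqrt m\,\mathcal W_2(\mu,\pi_\gamma)\le C\min\{\sqrt{\theta n},\theta n\}+\varepsilon.
$$

*Proof.* **Step 1: comparison potentials.** Put $F_j=V+\frac{\omega_j}2\|\cdot\|^2$ and $F_{-1}=L\|\cdot\|^2$. These functions are $m$-strongly convex and $2L$-smooth. They satisfy

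$$
F_j\le F_{j-1}\le2F_j,\qquad0\le j\le R,
$$

where the case $j=R$ uses $\omega_{R-1}\le m$. Fact 2.1(c) gives $\int e^{-F_j}\le2^n\int e^{-F_{j-1}}$, and hence $\nu_{F_{j-1}}\le2^n\nu_{F_j}$.

Let $\varepsilon_1\in(0,1/2)$ be chosen below. For a large absolute constant $C_0$, set

$$
\Lambda=C_0\big(n+\log(\kappa/\varepsilon_1)\big),\qquad\Delta=2\theta\Lambda,\qquad W=2^ne^{4\Delta}.
$$

For the analysis only, let $\widehat F_j$ equal $\widetilde F_j$ on $\{F_j\le\Lambda\}$ and $F_j$ elsewhere. Write $\mu_j=\nu_{\widehat F_j}$ and $\mu_{-1}=\nu_{F_{-1}}$. Proposition 5.2 gives $|\widehat F_j-F_j|\le\min\{\Delta,2\theta F_j\}$. Therefore

$$
e^{-2\Delta}\nu_{F_j}\le\mu_j\le e^{2\Delta}\nu_{F_j},\qquad\mu_{j-1}\le W\mu_j. \tag{10}
$$

**Step 2: mixing.** We use the bounded-perturbation argument of Holley and Stroock [19]. A Metropolis chain with symmetric proposal density $q$ and target density $p$ has Dirichlet form

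$$
\frac12\iint(f(x)-f(y))^2\,q(x,y)\min\{p(x),p(y)\}\,dx\,dy.
$$

By (10), replacing $\nu_{F_j}$ with $\mu_j$ changes this form and the variance by factors of at most $e^{2\Delta}$. By Fact 2.2(b), the lazy chain for $\mu_j$ has spectral gap at least $ce^{-4\Delta}/(\kappa n)$.

Since $\chi^2(\mu_{j-1}\|\mu_j)\le W$, this chain, started from $\mu_{j-1}$, is within $\varepsilon_1$ of $\mu_j$ in total variation after

$$
N=\big\lceil C\kappa n\,e^{4\Delta}\log(W/\varepsilon_1)\big\rceil
$$

steps.

**Step 3: removing the truncation.** Couple the chains for $\widehat F_j$ and $\widetilde F_j$, both started from $\mu_{j-1}$. They agree until a state or proposal has $F_j>\Lambda$.

For a state $x$ and a proposal $x+Z/\sqrt{2Ln}$, both values of $F_j$ are at most

$$
S:=2F_j(x)+\|Z\|^2/n.
$$

This follows from smoothness and $\|\nabla F_j\|^2\le4LF_j$. If $x\sim\nu_{F_j}$ and $Z$ is an independent standard Gaussian, Fact 2.1(c) gives $\mathbb Ee^{S/4}\le2^{n+1}$.

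Every state of the chain for $\widehat F_j$ has law at most $W\mu_j\le We^{2\Delta}\nu_{F_j}$. Since $10\Delta\le\Lambda/5$, the coupling fails with probability at most

$$
NWe^{2\Delta}\,2^{n+1}e^{-\Lambda/4}\le C\kappa n\Lambda\,4^ne^{-\Lambda/20}\le\varepsilon_1,
$$

provided $C_0$ is large. Markov kernels contract total variation, so the errors add over the stages. Before the final projection, $\mathcal L(X)$ is therefore within $2(R+1)\varepsilon_1$ of $\mu_R$.

**Step 4: the bias.** Put $f=e^{V-\widehat F_R}$, so that $|\log f|\le2\theta V$. With expectations under $\pi_\gamma$, Jensen's inequality and Fact 2.1(c) give $\mathbb Ef\ge e^{-2\theta n}$. Thus

$$
1+\chi^2(\mu_R\|\pi_\gamma)=\frac{\mathbb Ef^2}{(\mathbb Ef)^2}\le(1-4\theta)^{-n}e^{4\theta n}\le e^{9\theta n}.
$$

If $\theta n\le1$, convexity of the exponential gives $|f-1|\le e^{2\theta V}-1\le\theta n\,e^{2V/n}$. In that case,

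$$
\chi^2(\mu_R\|\pi_\gamma)\le e^4\,\mathbb E(f-1)^2\le e^4(\theta n)^2(1-4/n)^{-n}\le C(\theta n)^2.
$$

Fact 2.1(b) now yields

$$
\sqrt m\,\mathcal W_2(\mu_R,\pi_\gamma)\le C\min\{\sqrt{\theta n},\theta n\}.
$$

**Step 5: the projection.** Let $Y\sim\mu_R$. Since $0.9V\le\widehat F_R\le1.1V$, Fact 2.1(c) gives

$$
\mathbb Ee^{V(Y)/2}\le\frac{\int e^{-0.4V}}{\int e^{-1.1V}}\le3^n.
$$

Hence $\mathbb EV(Y)^2\le Cn^2$. The projection moves $Y$ by at most $\|Y\|^2/r\le2V(Y)/(mr)$. A maximal coupling of $X$ and $Y$ therefore shows that

$$
\sqrt m\,\mathcal W_2(\mu,\mu_R)\le2r\sqrt{2m(R+1)\varepsilon_1}+\frac{Cn}{r\sqrt m}.
$$

The right side is at most $\varepsilon$ for $r=Cn/(\varepsilon\sqrt m)$ and $\varepsilon_1=c\varepsilon^4/(n^2(R+1))$.

The algorithm makes at most $(R+1)(N+1)J$ calls. Since $e^{4\Delta}\le e^{C\theta n}(\kappa/\varepsilon_1)^C$, this number satisfies the stated bound. ∎

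### 5.3 The minimax error

We can now combine the upper and lower bounds.

**Theorem 5.4 (Two error floors).** *Suppose Assumption 3.1 holds. Let $\varepsilon\in(0,1]$, and let $A,B$ be given by (1).*

**(a)** *If $Q\ge C\kappa^2n\varepsilon^{-2}\log(n/\varepsilon)$, then $\mathcal E(Q)\le4A+\varepsilon$. If $\theta n\ge1$ and $Q\le ce^{c\theta n}$, then $\mathcal E(Q)\ge cA$.*

**(b)** *If $Q\ge e^{C\theta n}(\kappa n/(\theta\varepsilon))^C$, then $\mathcal E(Q)\le CB+\varepsilon$. For every $Q$, we have $\mathcal E(Q)\ge cB$.*

*Proof.* The lower bounds are Theorems 4.2 and 4.1. For the upper bound in (a), return the minimizer if $A=\sqrt n$. Otherwise, use (9) with $m\eta=\varepsilon^2/(11\kappa^2n)$. For the upper bound in (b), use (a) if $B=A$, and Theorem 5.3 otherwise. ∎

**Corollary 5.5 (Largest usable relative tolerance).** *Suppose Assumption 3.1 holds, $\delta=\infty$, and $\varepsilon>0$ is below a small absolute constant. Put*

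$$
\theta_*=\varepsilon\max\big\{(\kappa n)^{-1/2},\ n^{-1}\big\}.
$$

*If $\theta\le c\theta_*$, normalized error $\varepsilon$ is attainable with a number of calls polynomial in $\kappa$, $n$ and $1/\varepsilon$. If $\theta\ge C\theta_*$, it is unattainable with any number of calls.*

*Proof.* A solver remains admissible when $\theta$ increases, so for the first claim we may take $\theta=c\theta_*$. Apply Theorem 5.4(a) if $\kappa\le n$, and Theorem 5.3 if $\kappa>n$, each with $\varepsilon/2$. The second claim follows from Theorem 4.1, because

$$
B\ge\min\{\theta\sqrt{\kappa n},\ \theta n,\ 1\}=\min\{\varepsilon\theta/\theta_*,\ 1\}.\qquad∎
$$

By Theorem 5.1, iPULA needs $\theta=O(\varepsilon/\sqrt{\kappa n})$ to guarantee a limiting error $\varepsilon$ under the uncapped rule. When $\kappa>n$, Algorithm 1 thus permits a tolerance that is larger by a factor of order $\sqrt{\kappa/n}$, still at polynomial cost.

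## 6 Discussion

A relative tolerance becomes harmless in optimization as the gradient tends to zero. A sampler spends its time where the gradient may have norm of order $\sqrt{n/\gamma}$, and the solver can use this large gradient to conceal a force in a weakly curved direction. Theorem 4.2 shows that no method can repair the resulting error by more than a constant factor without $e^{\Omega(\theta n)}$ calls, and Theorem 5.3 shows how much can be recovered at that price.

The cap in the rule of [1] is therefore essential to its dimension-free inexactness bound. For that rule $\delta=\theta$, and the relative term in the floor of iPULA is smaller than the capped term only when $\gamma>n$.

The results have three limitations. The lower bounds concern algorithms that see only the returned proximal points, so they do not cover access to exact values of $U$ or to the residual vectors. The upper bounds concern $\pi_\gamma$, as do those of [1]. Finally, Theorem 5.3 uses a solver without memory. The lower bounds remain valid for history-dependent solvers, but we do not know whether the floor $B$ can be attained against them at the same cost.

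## References

[1] S. Ghaderi, A. Kabgani, Y. Moreau and M. Ahookhosh. Speeding up nonsmooth Bayesian MCMC sampling via inexact proximal unadjusted Langevin algorithm. arXiv:2605.17306, 2026.

[2] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* 14, 1976.

[3] M. V. Solodov and B. F. Svaiter. A hybrid projection-proximal point algorithm. *J. Convex Anal.* 6, 1999.

[4] A. S. Dalalyan and A. Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. *Stochastic Process. Appl.* 129, 2019. arXiv:1710.00095.

[5] M. J. Ehrhardt, L. Kuger and C.-B. Schönlieb. Proximal Langevin sampling with inexact proximal mapping. arXiv:2306.17737, 2023.

[6] N. S. Chatterji, P. L. Bartlett and P. M. Long. Oracle lower bounds for stochastic gradient sampling algorithms. arXiv:2002.00291, 2020.

[7] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

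[8] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

[9] Z. Zou and M. Wang. The serial sampling exponent under functional inequalities. arXiv:2612.37448, 2026.

[10] A. Gu, K. Tian, H. Yang and Y. Zhu. The tractability landscape of sampling with inexact scores. arXiv:2607.19004, 2026.

[11] Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NIPS*, 2015.

[12] A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NIPS*, 2016.

[13] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.

[14] A. Belloni, T. Liang, H. Narayanan and A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*, 2015.

[15] A. Durmus and É. Moulines. High-dimensional Bayesian inference via the unadjusted Langevin algorithm. *Bernoulli* 25, 2019.

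[16] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.

[17] C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34, 2024. arXiv:2211.08959.

[18] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.

[19] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46, 1987.
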